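# A short proof of the arbitrage theorem for Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated market makers (AMMs) rely on arbitrageurs to keep their exchange rates in line with external prices. Bartoletti, Chiang and Lluch-Lafuente proved that, for a trader with no shares in the AMM, a swap which aligns the two rates gains strictly more than any other swap in the same direction. Their theorem assumes an output-bounded, strictly monotonic, additive and reversible swap rate function. We give a short, self-contained proof. It rests on one observation: additive swap rates are the slopes of the chords of a single curve. The proof uses neither reversibility nor monotonicity in the reserves, so it also covers the constant mean swap rate.

## 1. Introduction

An *Automated Market Maker (AMM)* is a smart contract that holds reserves of two token types and trades them with any user. A user who pays $x$ units of one type receives $x$ times the *swap rate* in units of the other. The contract computes this rate from $x$ and from its reserves. When the rate disagrees with the prices of an external oracle, there is a profit to be made, and the *arbitrage problem* asks which swap makes it largest.

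The main result of [BCL22], Theorem 6.3, answers this question for a trader who holds no shares in the AMM. If a swap leaves the AMM quoting the oracle's exchange rate, then it is the unique best swap in its direction. The result applies to every swap rate function that is output-bounded, strictly monotonic, additive and reversible.

The proof in [BCL22] reasons about transactions. To rule out an input that is too small, it completes the swap, undoes the completion with an inverse transaction, and then relates the exchange rates of the two directions. We show that this detour is unnecessary: it is enough to compare consecutive portions of one swap.

### 1.1. Contributions

Our contributions are the following:

1. In Section 3 we observe that output-bounded, additive swap rates are chord slopes. Hence, if the rate strictly decreases with the input amount, each portion of a swap is paid a better rate than the next one (Lemma 3.4).
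2. In Section 4 we derive the arbitrage theorem from this lemma alone (Theorem 4.1). We obtain the full conclusion of [BCL22, Theorem 6.3] from output-boundedness, additivity and strict monotonicity in the input amount.
3. In Section 5, which the main proof does not use, we examine the role of reversibility. We apply the theorem to the constant mean swap rate (Lemma 5.1), and we use reversibility to exclude swaps in the opposite direction (Lemma 5.3). We also show that an identity used in the original proof can fail under the original hypotheses (Lemma 5.4).

The whole proof of the arbitrage theorem is in Appendices A and B. It invokes no result from [BCL22] or from convex analysis.

### 1.2. Related Work

The works [AC20, AAE+21, ACD+23] treat arbitrage in constant function AMMs as a convex optimization problem, and [DKP21] studies networks of AMMs with concave price functions. In these settings convexity or concavity is part of the model. Our argument uses the same geometry: its inequalities are the classical three-chord and supporting-line inequalities for concave functions, and we claim no novelty for them. What we add is the observation that the hypotheses of [BCL22] already express these inequalities.

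The work [FPW23] derives a concave potential function from four axioms on trades. One is path independence, a counterpart of additivity. Another, demand responsiveness, requires that a repeated trade does not get a better rate. This is a non-strict version of the comparison that we deduce in Lemma 3.4.

The work [PB24] mechanizes the model of [BCL22] in Lean 4, and proves the arbitrage theorem for the constant product swap rate. The work [DBL26] solves the arbitrage problem for the constant product with fees. It does so without reversibility, and it mentions concavity of the gain as a natural alternative strategy. Both results concern an explicit swap rate function, and [DBL26] describes the general theorem as depending critically on reversibility.

**Comparison with previous work.** The only earlier proof that we know for general swap rate functions is that of [BCL22]. We keep its distinction between inputs that are too large and too small, and its treatment of the former. That proof depends on six auxiliary results (Lemmata 3.2, 3.3, 5.2, 5.7, 5.10 and Theorem 5.9 there), and on a limit identity between the two directions (Equation (5.1) there). Ours needs the formula for the gain of a swap and one weighted average. It involves no inverse transactions and no rates in the opposite direction.

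## 2. A formal model of swaps

We recall the part of the model of [BCL22] that is needed to state the theorem.

**Tokens and states.** Tokens are *atomic* or *minted*. For distinct atomic types $\tau_0,\tau_1$, the term $\{r_0:\tau_0,\,r_1:\tau_1\}$ is an AMM with reserves $r_0,r_1>0$. Its shares are tokens of the minted type $\{\tau_0,\tau_1\}$, whose total supply is positive. The term $\mathsf A[\sigma]$ is the wallet of user $\mathsf A$, who owns $\sigma\tau\ge 0$ units of each of finitely many types $\tau$. A *state* $\Gamma$ is a finite composition of wallets and AMMs, with at most one wallet per user and one AMM per token pair.

**Swap.** A *swap rate function* gives a value $SX(x,r_0,r_1)\ge 0$ for all $x,r_0,r_1>0$. Let

$$\Gamma=\mathsf A[\sigma]\mid\{r_0:\tau_0,\,r_1:\tau_1\}\mid\Delta \qquad\qquad y=x\cdot SX(x,r_0,r_1).$$

The transaction $\mathsf T=\mathsf A:\mathsf{swap}(x,\tau_0,\tau_1)$ is *enabled* in $\Gamma$ when $x\le\sigma\tau_0$ and $y<r_1$. In that case:

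$$\Gamma\xrightarrow{\ \mathsf T\ }\mathsf A[\sigma-x:\tau_0+y:\tau_1]\mid\{r_0+x:\tau_0,\ r_1-y:\tau_1\}\mid\Delta .$$

**Prices and exchange rates.** An oracle assigns a fixed price $P\tau>0$ to each atomic type. The price of a minted token is the value of the reserves of its AMM, divided by its supply. The oracle's *exchange rate* and the *internal exchange rate* in $\Gamma$ are, respectively:

$$X(\tau_0,\tau_1)=\frac{P\tau_0}{P\tau_1}\qquad\qquad X_\Gamma(\tau_0,\tau_1)=\lim_{x\to0^+}SX(x,r_0,r_1).$$

As in [BCL22], the limit is assumed to exist.

**Net worth and gain.** The *net worth* of $\mathsf A$ is the total price of the tokens in her wallet. Her *gain* $G_{\mathsf A}(\Gamma,\mathsf T)$ is the change in net worth caused by $\mathsf T$. By convention it is $0$ if $\mathsf T$ is not enabled.

The only price that the swap above can change is that of $\{\tau_0,\tau_1\}$. So, if $\sigma\{\tau_0,\tau_1\}=0$ and $\mathsf T$ is enabled:

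$$G_{\mathsf A}(\Gamma,\mathsf T)=y\,P\tau_1-x\,P\tau_0=P\tau_1\cdot\big(y-x\cdot X(\tau_0,\tau_1)\big).\tag{2.1}$$

## 3. The swap rate function

### 3.1. Output-boundedness, monotonicity and additivity

We use three properties of swap rate functions. The first prevents a swap from emptying the AMM.

**Definition 3.1** (Output-boundedness). $SX$ is *output-bounded* if $x\cdot SX(x,r_0,r_1)<r_1$ for all $x,r_0,r_1>0$.

The second says that larger swaps get worse rates.

**Definition 3.2** (Monotonicity in the input). $SX$ is *input-decreasing* if $x\mapsto SX(x,r_0,r_1)$ is strictly decreasing for all $r_0,r_1>0$.

The *strict monotonicity* of [BCL22] is stronger. It also requires $SX$ to be strictly decreasing in $r_0$ and strictly increasing in $r_1$.

The third property says that splitting a swap does not change its total output.

**Definition 3.3** (Additivity). $SX$ is *additive* if, for all $x,y,r_0,r_1>0$ such that $\alpha=SX(x,r_0,r_1)$ satisfies $\alpha x<r_1$:

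$$(x+y)\cdot SX(x+y,r_0,r_1)=\alpha x+y\cdot SX(y,\ r_0+x,\ r_1-\alpha x).$$

### 3.2. Swap rates as slopes

Fix reserves $r_0,r_1>0$ and an output-bounded $SX$. Let $f(0)=0$ and, for $x>0$ and $0\le a<b$, let:

$$f(x)=x\cdot SX(x,r_0,r_1)\qquad\qquad s(a,b)=SX\big(b-a,\ r_0+a,\ r_1-f(a)\big).\tag{3.1}$$

Output-boundedness gives $r_1-f(a)>0$, so $s(a,b)$ is defined. Here $f(x)$ is the output for an input $x$, and $s(a,b)$ is the rate offered to a user who has already swapped $a$ units and now brings her total to $b$.

The next lemma states that $s(a,b)$ is the slope of the chord of $f$ over $[a,b]$, and that these slopes decrease from left to right.

**Lemma 3.4** (Swap rates as slopes). *Let $SX$ be output-bounded, input-decreasing and additive. Then, for all $0\le a<b<c$:*

*(a)* $\ f(b)-f(a)=(b-a)\,s(a,b)$;

*(b)* $\ s(a,b)>s(a,c)>s(b,c)$.

## 4. Arbitrage

Suppose that swapping $x_0$ units aligns the internal exchange rate with the oracle's. By Lemma 3.4, the portions of a swap before $x_0$ are paid more than the oracle's rate, and those after $x_0$ are paid less. The trader should therefore stop exactly at $x_0$.

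**Theorem 4.1** (Arbitrage). *Let $\Gamma=\mathsf A[\sigma]\mid\{r_0:\tau_0,\,r_1:\tau_1\}\mid\Delta$ with $\sigma\{\tau_0,\tau_1\}=0$, and write $\mathsf T(x)=\mathsf A:\mathsf{swap}(x,\tau_0,\tau_1)$ for $x>0$. Suppose that $x_0>0$ satisfies:*

$$\Gamma\xrightarrow{\ \mathsf T(x_0)\ }\Gamma'\qquad\text{and}\qquad X_{\Gamma'}(\tau_0,\tau_1)=X(\tau_0,\tau_1).\tag{4.1}$$

*If $SX$ is output-bounded, input-decreasing and additive, then $G_{\mathsf A}(\Gamma,\mathsf T(x_0))>0$, and:*

$$G_{\mathsf A}(\Gamma,\mathsf T(x_0))>G_{\mathsf A}(\Gamma,\mathsf T(x))\qquad\text{for all } x>0 \text{ with } x\ne x_0 .$$

*Moreover, no other input amount satisfies (4.1).*

Strictly monotonic functions are input-decreasing, so Theorem 4.1 contains [BCL22, Theorem 6.3].

**Example 4.2.** Take the constant product swap rate $SX(x,r_0,r_1)=r_1/(r_0+x)$, with $r_0=2$, $r_1=8$ and $P\tau_0=P\tau_1=1$. Then:

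$$s(a,b)=\frac{16}{(2+a)(2+b)} .$$

If $\sigma\tau_0\ge2$, condition (4.1) holds for $x_0=2$. The chord between $x$ and $x_0$ has slope $4/(2+x)$, which is above $1$ for $x<2$ and below $1$ for $x>2$. Accordingly, an enabled swap gains $f(x)-x=2-(x-2)^2/(2+x)$. ⋄

## 5. The role of reversibility

### 5.1. Constant mean swap rate

For a ratio of weights $w>0$, the *constant mean* swap rate is:

$$SX(x,r_0,r_1)=\frac{r_1}{x}\left(1-\Big(\frac{r_0}{r_0+x}\Big)^{w}\right).$$

It is not reversible in general [BCL22, Section 5.8], so the original theorem does not cover it. Theorem 4.1 does, and it recovers the known trade size for these pools (cf. [MM19, AC20]).

**Lemma 5.1** (Arbitrage and constant mean). *Let $\Gamma$ and $\mathsf T(x)$ be as in Theorem 4.1, let $SX$ be the constant mean swap rate, and let:*

$$x_0=\left(\frac{w\,r_0^{\,w}\,r_1}{X(\tau_0,\tau_1)}\right)^{1/(w+1)}-r_0 .$$

*If $0<x_0\le\sigma\tau_0$, then $x_0$ is the unique maximizer of $G_{\mathsf A}(\Gamma,\mathsf T(x))$.*

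### 5.2. Swaps in the opposite direction

Like the original theorem, Theorem 4.1 compares swaps in one direction. To exclude the other direction we need a hypothesis that links the two, and this is where reversibility is useful.

**Definition 5.2** (Reversibility). $SX$ is *reversible* if $\alpha=SX(x,r_0,r_1)$ implies $SX(\alpha x,\ r_1-\alpha x,\ r_0+x)=1/\alpha$.

Under reversibility, an opposite swap moves backwards along the same curve (a view also taken in [JW26]), so Lemma 3.4 applies again. Item (b) below plays the role of [BCL22, Lemma 6.2].

**Lemma 5.3** (Opposite swaps). *Let $SX$ be output-bounded, input-decreasing, additive and reversible. Then:*

*(a)* $\ SX(x,r_0,r_1)\cdot SX(y,r_1,r_0)<1$ *for all $x,y,r_0,r_1>0$;*

*(b) if $\Gamma$ and $x_0$ are as in Theorem 4.1, every $\mathsf A:\mathsf{swap}(y,\tau_1,\tau_0)$ with $y>0$ that is enabled in $\Gamma$ has negative gain.*

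### 5.3. Internal exchange rates in the two directions

The original proof uses the identity $X_\Gamma(\tau_1,\tau_0)=1/X_\Gamma(\tau_0,\tau_1)$, which is Equation (5.1) in [BCL22]. Its derivation lets the reserves vary inside a limit, and so it implicitly assumes some continuity. It is well known that a trading curve with a corner has a whole range of marginal prices (see, e.g., [ACD+23]). The next lemma shows that the hypotheses of [BCL22] allow such corners.

**Lemma 5.4** (Non-reciprocal rates). *Let $SX$ be the swap rate function whose swaps preserve $r_0\,r_1\min(r_0,r_1)$. Then $SX$ is output-bounded, strictly monotonic, additive and reversible. However, if $\Gamma$ contains $\{r:\tau_0,\,r:\tau_1\}$, then:*

$$X_\Gamma(\tau_0,\tau_1)=X_\Gamma(\tau_1,\tau_0)=\tfrac12 .$$

**Example 5.5.** With this swap rate, let $r_0=1$, $r_1=8$, $P\tau_0=1$, $P\tau_1=2$ and $\sigma\tau_0\ge1$. The input $x_0=1$ leads to the AMM $\{2:\tau_0,\,2:\tau_1\}$, so it satisfies (4.1). The original proof would equate $X_{\Gamma'}(\tau_1,\tau_0)=1/2$ with $X(\tau_1,\tau_0)=2$. ⋄

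The gap can be repaired. The original proof only needs $X_\Gamma(\tau_0,\tau_1)\cdot X_\Gamma(\tau_1,\tau_0)\le1$, which follows from Lemma 5.3(a). Our proof of Theorem 4.1 has no such step.

## 6. Conclusions

We have reduced the arbitrage theorem of [BCL22] to a comparison of chord slopes. For a trader without shares, a swap that aligns the exchange rates is the unique best swap in its direction whenever the swap rate is output-bounded, additive and strictly decreasing in the input. We use reversibility only to compare the two directions.

Additivity, by contrast, cannot simply be dropped. The constant product with fees is output-bounded and strictly monotonic, but its aligning swap need not be optimal [DBL26, Example 11].

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.4.** Item (a) is the definition of $f$ when $a=0$. When $a>0$, it is Definition 3.3 with $x=a$ and $y=b-a$.

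For item (b), the rates $s(a,b)$ and $s(a,c)$ are taken at the same reserves, with inputs $b-a<c-a$. Hence $s(a,b)>s(a,c)$. By item (a):

$$(c-a)\,s(a,c)=(b-a)\,s(a,b)+(c-b)\,s(b,c).$$

So $s(a,c)$ is an average of $s(a,b)$ and $s(b,c)$ with positive weights. Being below the first, it is above the second. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 4.1.** Let $p=X(\tau_0,\tau_1)$, and let $f$ and $s$ be as in (3.1). Condition (4.1) says that $s(x_0,z)\to p$ as $z\downarrow x_0$. Take any $x\ge0$ with $x\ne x_0$.

- If $x>x_0$, then $s(x_0,x)<p$, because $s(x_0,\cdot)$ is strictly decreasing.
- If $x<x_0$, pick $m$ with $x<m<x_0$. Lemma 3.4(b) gives $s(x,x_0)>s(m,x_0)>s(x_0,z)$ for all $z>x_0$. Letting $z\downarrow x_0$, we get $s(x,x_0)>s(m,x_0)\ge p$.

In both cases, Lemma 3.4(a) turns the inequality into:

$$f(x)-p\,x\;<\;f(x_0)-p\,x_0 .$$

By (2.1), $\mathsf T(x_0)$ thus gains strictly more than every other enabled $\mathsf T(x)$. The case $x=0$ shows that its gain is positive, so it also beats the swaps that are not enabled. Finally, two distinct solutions of (4.1) would each gain strictly more than the other, which is impossible. ∎

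## Appendix C. Proofs for Section 5

**Proof of Lemma 5.1.** Let $k=r_0^{\,w}r_1$. A swap of $x$ units leaves $k(r_0+x)^{-w}>0$ units of $\tau_1$ in the AMM. Hence $SX$ is output-bounded, and swaps preserve $k$. The final reserves then depend only on the total input, which gives additivity. Further:

$$SX(x,r_0,r_1)=\int_0^1 w\,k\,(r_0+\theta x)^{-w-1}\,d\theta ,$$

so $SX$ is input-decreasing.

Since $x_0\le\sigma\tau_0$, the swap $\mathsf T(x_0)$ is enabled; let $\Gamma'$ be the state it reaches. The same formula, at the reserves of $\Gamma'$, gives:

$$X_{\Gamma'}(\tau_0,\tau_1)=w\,k\,(r_0+x_0)^{-w-1}=X(\tau_0,\tau_1).$$

So Theorem 4.1 applies. ∎

**Proof of Lemma 5.3.** For item (a), let $\beta=SX(y,r_1,r_0)$ and $u=\beta y$. We have $\beta>SX(2y,r_1,r_0)\ge0$, and $u<r_0$ by output-boundedness. By reversibility, $SX(u,\ r_0-u,\ r_1+y)=1/\beta$. So an input $u$ takes the reserves $(r_0-u,\ r_1+y)$ to $(r_0,r_1)$. Applying Lemma 3.4(b) with initial reserves $(r_0-u,\ r_1+y)$, we obtain:

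$$1/\beta=s(0,u)>s(u,u+x)=SX(x,r_0,r_1).$$

For item (b), the gain of $\mathsf T(x_0)$ is positive, so (2.1) gives $SX(x_0,r_0,r_1)>X(\tau_0,\tau_1)$. By item (a), $SX(y,r_1,r_0)<1/X(\tau_0,\tau_1)=X(\tau_1,\tau_0)$. The claim follows from (2.1) with the token types exchanged. ∎

**Proof of Lemma 5.4.** For $c>0$, the set of positive pairs $(t,v)$ with $t\,v\min(t,v)=c^3$ is the graph of the continuous function $h_c$ below. For $t\ne c$ we have $-h_c'(t)=q(t/c)$, where $q$ is positive and strictly decreasing:

$$h_c(t)=\begin{cases}c^3/t^2&\text{if } t\le c\\ (c^3/t)^{1/2}&\text{if } t\ge c\end{cases}\qquad\qquad q(u)=\begin{cases}2u^{-3}&\text{if } u<1\\ \tfrac12u^{-3/2}&\text{if } u\ge1.\end{cases}$$

The graph is symmetric, so $h_c$ is its own inverse. Let $c=(r_0r_1\min(r_0,r_1))^{1/3}$, which is strictly increasing in each reserve. An input $x$ yields the output $y=r_1-h_c(r_0+x)$, and so:

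$$SX(x,r_0,r_1)=\int_0^1 q\Big(\frac{r_0+\theta x}{c}\Big)\,d\theta.\tag{C.1}$$

We check the four properties.

- *Output-boundedness* holds because $h_c>0$.
- *Additivity* holds because swaps preserve $c$, so the final reserves depend only on the total input.
- *Reversibility* holds because paying back $y$ units of $\tau_1$ restores the reserve $r_1$, and hence brings the other reserve to $h_c(r_1)=r_0$. The rate of this swap is $x/y$.
- *Strict monotonicity* in $x$ and in $r_1$ follows from (C.1). For $r_0$, note that the input needed to obtain an output $y\in(0,r_1)$ is
$$h_c(r_1-y)-h_c(r_1)=\int_{r_1-y}^{r_1}q(t/c)\,dt .$$
This is strictly increasing in both $y$ and $c$. So, for fixed $x$ and $r_1$, increasing $r_0$ strictly decreases the output.

Finally, $q$ is right-continuous, so (C.1) tends to $q(r_0/c)$ as $x\to0^+$. If $r_0=r_1=r$ then $c=r$, and the limit is $q(1)=1/2$ in both directions. ∎
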